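\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\title{Minimax Probe Stability Beyond the\\ Spectral Identifiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear probe confined to the leading eigenspace of a representation inherits the error made in estimating that eigenspace. Huang's Spectral Identifiability Principle bounds the resulting risk, for bounded features, by a power of the ratio of operator error to eigengap. We determine the minimax order of this risk. The formula is sharp simultaneously in the sample size, both edges of the gap, the feature scale and the margin scale. It covers bounded features and heavy tails of every moment order $p>2$, and it contains no logarithm, dimension, rank or top eigenvalue. The rate is attained by a majority vote of one-pass polynomial filters, which can succeed even when the operator error far exceeds the gap. We also sharpen the bound for the original plug-in probe, and show that this probe can miss the minimax rate by a polynomial factor when the margin exponent exceeds two.
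\end{abstract}

\section{Introduction}

Linear probes test what a frozen representation $h(X)\in\R^d$ encodes \cite{AB}. Huang \cite{Huang} studies probes that lie in the top-$k$ eigenspace of $\Gamma=\E hh^\top$, and asks how often their predictions change when $\Gamma$ is replaced by its empirical version $\wh\Gamma$. For $\|h\|\le B$ and margin exponent $\kappa$, the Spectral Identifiability Principle (SIP) of that paper bounds this probability by a multiple of
\begin{equation}\label{eq:sip}
\Big(\frac{B\Delta}{\lambda_k-\lambda_{k+1}}\Big)^{\kappa},
\qquad \Delta=\|\wh\Gamma-\Gamma\|\lesssim B\sqrt{\frac{\lambda_1\log d}{n}}\quad\text{for large }n.
\end{equation}
This is an upper bound for one procedure. We ask \emph{how stable a probe can be made, and by which procedure}.

\paragraph{From a sufficient condition to an exact rate.}
We prove upper and lower bounds that agree up to constants. For bounded features and large $n$, the quantity $\lambda_1\log d$ in \eqref{eq:sip} is replaced by $\lambda_{k+1}$, the largest eigenvalue that the probe discards. Smaller samples and heavier tails lead to different exponents, which we also identify.

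\paragraph{Directional view of probe stability.}
A prediction depends on a single bilinear form of the spectral projector. The operator norm controls all such forms at once, and this uniformity is the source of the loss in \eqref{eq:sip}. We estimate the projection of one vector and never estimate the eigenspace.

\paragraph{Contributions.}
\begin{itemize}
\item[(i)] \textbf{Methodology.} We construct a one-pass filter for principal component projection whose mean-square error does not depend on $d$, $k$ or $\lambda_1$.
\item[(ii)] \textbf{Theory.} We find the minimax probe risk for all $2<p\le\infty$ and $\kappa>0$ (Theorem~\ref{thm:main}). We also improve \eqref{eq:sip} for the probe and assumptions of \cite{Huang} (Theorem~\ref{thm:plug}).
\item[(iii)] \textbf{Examples.} Two explicit models separate the plug-in probe from the optimal one (Proposition~\ref{prop:sep}).
\end{itemize}

\section{Related Work}

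\paragraph{Background.}
The closest result is \cite[Theorem~4.1]{Huang}, which combines the Davis--Kahan theorem \cite{DK}, matrix Bernstein and a margin condition. Converting score errors to classification errors under a margin condition is classical \cite{AT}, and a second-moment version for probes appears in \cite{LK}. Optimal rates for spectral classification and clustering are known in latent factor models \cite{BW} and Gaussian mixtures \cite{AFW}. We assume no generative model.

\paragraph{Norm bounds.}
Intrinsic-dimension inequalities replace $\log d$ by the logarithm of an effective rank \cite{Minsker,Tropp}. Robust covariance estimators remove the logarithm under $L^4$--$L^2$ equivalence \cite{AZ,OR}. Oja's algorithm attains angular rates that are optimal up to logarithms \cite{Jain,XL}, and for the leading direction a variance bound on the updates suffices \cite{GKTY}. Matching bounds for the leading empirical eigenvector are given in \cite{DLH} for eight-wise independent coordinates. Even the exact angle, inserted into the risk inequality of \cite{Huang}, can miss our rate by a power of $n$; see Section~\ref{sec:ex}.

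\paragraph{Directional bounds and polynomial filters.}
Bilinear forms of projectors and linear forms of eigenvectors are well understood for Gaussian data \cite{KL,KLN,LCPC}. Entrywise bounds for the leading Oja vector, with logarithmic factors, are proved in \cite{KPS}. Our analysis of the plug-in probe uses the resolvent expansion common in this literature. Projecting a vector without computing components is the idea of \cite{FMMS}, where the matrix is given and the goal is speed. Products of independent samples are used to estimate matrix polynomials without bias in \cite{KV,Adams}. That a random product concentrates without dimensional factors on a fixed input is shown for quantum simulation in \cite{CHKT}.

\paragraph{Position of this work.}
Our fourth-moment condition and basic energy inequality come from least-squares stochastic approximation \cite{BM}. The vote is the median device of \cite{NY}, and the clipping bias is handled by a relative perturbation argument in the style of \cite{Li}. To our knowledge, the Bernstein filter with its analysis through complex step sizes, the minimax formula and the two separations are new.

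\section{Preliminaries}

\paragraph{Data and representation.}
Write $h=h(X)$, and let $h_1,\dots,h_n$ be independent copies of $h$. As in \cite{Huang}, the spectral step uses no labels. Norms are Euclidean or operator norms, and $\|v\|_\Gamma^2=v^*\Gamma v$ for $v\in\mathbb C^d$. Constants $c,C>0$ are absolute unless a dependence is indicated.

\paragraph{Fisher operator and subspace.}
The matrix $\Gamma=\E hh^\top$, called the Fisher operator in \cite{Huang}, has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $U\in\R^{d\times k}$ be an orthonormal basis of its top-$k$ eigenspace, and put $P=UU^\top$ and $Q=I-P$. Hats denote the same objects for $\wh\Gamma=n^{-1}\sum_ih_ih_i^\top$.

\paragraph{Classifier and risk.}
A unit vector $b$, the \emph{anchor}, is given. It may be a prototype or a direction fitted on separate data. The target probe and the risk of a classifier $f$ are
\[
w=Pb,\qquad f_\star(x)=\sign(w^\top x),\qquad \cL(f)=\Pr\{f(h)\ne f_\star(h)\},
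\]
where $h$ is a fresh point and $\sign0=0$. For any label $Y$, the error $\Pr\{f(h)\ne Y\}$ exceeds that of $f_\star$ by at most $\cL(f)$.

The target in \cite{Huang} is the case $b=Ua$. The plug-in vector there is $\wh Ua$, which is meaningful once the bases are aligned. We use Procrustes alignment, meaning that $U^\top\wh U$ is symmetric positive semidefinite. The anchor lets us pose a minimax problem without giving the statistician access to $U$.

\paragraph{Notation.}
Table~\ref{tab:not} lists the parameters used below.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
Quantity & Meaning\\
\midrule
$\lambda<\mu$, \ $g=\mu-\lambda$ & edges and width of the spectral gap\\
$B$, $p$ & scale and moment order of the features\\
$\tau$, $\kappa$ & scale and exponent of the margin\\
$\eta_n$, $\sigma_n$, $\cR_n$ & relative noise level, directional error, risk rate\\
\bottomrule
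\end{tabular}
\caption{Parameters of the main theorem.}\label{tab:not}
\end{table}

\section{The Minimax Law of Probe Stability}

\subsection{Assumptions}
\begin{itemize}
\item \textbf{(S) Spectral gap.} $\Gamma$ is finite and $\lambda_{k+1}\le\lambda<\mu\le\lambda_k$, where $\lambda>0$.
\item \textbf{(V$_p$) Variance control.} For $2<p<\infty$, $\E[\|h\|^{p-2}hh^\top]\preceq B^{p-2}\Gamma$. For $p=\infty$, $\|h\|\le B$ almost surely.
\item \textbf{(M) Margin.} $\Pr\{|w^\top h|\le t\}\le(t/\tau)^\kappa$ for all $t>0$.
\end{itemize}
The case $p=\infty$ is the setting of the proof in \cite{Huang}. Jensen's inequality under the weight $(v^\top h)^2$ shows that (V$_p$) implies (V$_q$) for $2<q<p$. Taking traces and using Jensen's inequality again gives $\tr\Gamma\le B^2$. If $\|v^\top h\|_{L^p}\le M\|v^\top h\|_{L^2}$ for all $v$, then H\"older's inequality gives (V$_p$) with $B=M^{p/(p-2)}\sqrt{\tr\Gamma}$. So Gaussian features are covered, as are Student-$t$ features with more than $p$ degrees of freedom.

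\subsection{Theorems}
Define
\[
\eta_n=\Big(\frac{B^2}{n\mu}\Big)^{\min\{1/2,\,1-2/p\}},
\qquad
\sigma_n=\min\Big\{1,\ \frac{\sqrt{\lambda\mu}}{g}\,\eta_n\Big\},
\]
and
\begin{equation}\label{eq:rate}
\cR_n=\min\bigg\{1,\ \Big(\frac{\mu\,\sigma_n^2}{\tau^2}\Big)^{\frac{\kappa}{\kappa+2}},\
\Big(\frac{\mu B^{p-2}\sigma_n^p}{\tau^p}\Big)^{\frac{\kappa}{\kappa+p}}\bigg\}.
\end{equation}
For $p=\infty$ the last entry is $(B\sigma_n/\tau)^\kappa$. Call $n$ \emph{admissible} if $\eta_n^{-2}\ge C_0\log(e\mu/\lambda)$, where $C_0\ge400$ is a sufficiently large absolute constant.

\begin{theorem}[Minimax probe risk]\label{thm:main}
Let $2<p\le\infty$ and $\kappa>0$. There is an estimator $\wh w$, computed in one pass from the sample and $(b,\lambda,\mu,B,p)$, for which parts 1 and 2 hold under \textup{(S)}, \textup{(V$_p$)} and \textup{(M)}.
\begin{enumerate}
\item \textbf{Directional concentration.} If $n$ is admissible, then $V=\E(\wh w-w)(\wh w-w)^\top$ satisfies
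\[
\|V\|\le C\sigma_n^2,\qquad \tr(\Gamma V)\le C\mu\sigma_n^2,\qquad \tr V\le C(\mu/\lambda)\sigma_n^2 .
\]
\item \textbf{Risk bound.} Let $\ell\ge1$ and $L=2\lceil\kappa\ell\rceil-1$, and suppose that $n'=\lfloor n/L\rfloor$ is admissible. Let $\wh f$ be the majority vote of the probes $\sign(\wh w^\top x)$ computed on $L$ disjoint blocks of size $n'$. Then
\[
\cL(\wh f)\le C_\kappa\cR_{n'}\quad\text{with probability at least }1-e^{-\ell}.
\]
For $\ell=1$ we also have $\E\cL(\wh f)\le C_\kappa\cR_n$.
\item \textbf{Optimality.} Let $2\le k<d$, $k\mu\le B^2/400$, $\tau\le B/10$ and $n\mu\ge B^2$. For every anchor,
\[
\inf_{\wh f}\ \sup\ \E\cL(\wh f)\ge c_{p,\kappa}\cR_n .
\]
The supremum is over laws satisfying \textup{(S)}, \textup{(V$_p$)} and \textup{(M)}. The infimum is over all classifiers built from the sample, the anchor and the parameters.

For $k=1$, assume in addition that $\tau\le\sqrt\mu/4$ and $\sigma_n<1$. Then the lower bound holds with the rate $\cR_n'$ obtained by replacing the two explicit factors $\mu$ in \eqref{eq:rate} by $\lambda$, even if an oracle picks the better of $\pm\wh f$.
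\end{enumerate}
\end{theorem}

Every nonempty class has $k\mu\le B^2$ and $\tau\le C_\kappa B$, so the restrictions on $k\mu$ and $\tau/B$ in part 3 concern constants only. The next theorem keeps the probe of \cite{Huang} unchanged.

\begin{theorem}[The plug-in probe]\label{thm:plug}
Assume \textup{(S)}, \textup{(V$_\infty$)} and \textup{(M)}. Let $\wh f_{\rm pl}(x)$ be $\sign(b^\top\wh Px)$ or, when $b=Ua$, the aligned probe $\sign(a^\top\wh U^\top x)$. Let $0<\delta\le1/2$ and $\ell=\log(2/\delta)$. If
\[
n\ge C_\kappa\frac{B^2\mu}{g^2}\log\frac{\tr\Gamma}{\mu\delta},
\]
then, with probability at least $1-\delta$,
\[
\cL(\wh f_{\rm pl})\le C_\kappa\bigg[\frac{B}{\tau g}\bigg(B\sqrt{\frac{\lambda\ell}{n}}+\frac{B^2\ell}{n}\bigg)\bigg]^\kappa .
\]
\end{theorem}

\paragraph{Proof sketch.}
Step 1 (filter): a Bernstein polynomial in $\Gamma$ approximates $P$, and it has an unbiased estimate that is a contour integral of the products $\prod_j(I-\zeta h_jh_j^\top/B^2)$.\\
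Step 2 (variance): under (V$_4$) these products contract in mean square whenever $|1-\zeta|\le1$. This replaces matrix concentration.\\
Step 3 (tails): clipping reduces $p<4$ to $p=4$, at the cost of a small relative perturbation.\\
Step 4 (margin): voting turns a variance bound at each test point into a tail bound that can be integrated against (M).\\
Step 5 (optimality): two nearly indistinguishable laws label a set of mass $c\cR_n$ in opposite ways.\\
Appendix~\ref{app:proofs} contains the complete proofs.

\section{Interpreting and Applying the Minimax Law}

\paragraph{Geometric interpretation.}
To first order, the error of a projector only couples a retained direction with a discarded one. Each such coupling involves a coordinate with second moment at most $\lambda$. This is why the lower edge of the gap sets the noise level of a single score.

\paragraph{Finite-sample behavior.}
For bounded features, Theorem~\ref{thm:main} gives expected risk at most $\epsilon$ once
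\[
n\ge C_\kappa\bigg[\frac{B^2}{\mu}\log\frac{e\mu}{\lambda}
+\frac{B^2\lambda}{g^2\tau^2}\,\epsilon^{-2/\kappa}\min\Big\{B^2,\frac\mu\epsilon\Big\}\bigg].
\]
Once $\sigma_n<1$ and $\cR_n<1$, the minimax risk decays like $n^{-\kappa/(\kappa+2)}$ while it exceeds $\mu/B^2$, and like $n^{-\kappa/2}$ afterwards. For finite $p$, its eventual order is $n^{-\kappa p/(2\kappa+2p)}$ if $p\ge4$, and $n^{-\kappa(p-2)/(\kappa+p)}$ if $p\le4$. When $p=\infty$ and $(B\sigma_n/\tau)^\kappa\le\lambda/B^2$, we have $\cR_n'=\cR_n$. Thus the leading term of Theorem~\ref{thm:plug} matches the lower bound already for $k=1$, where the anchor only fixes a sign.

\paragraph{Practical use.}
The experiments in \cite{Huang} suggest an optimal clipping level for heavy tails. For $2<p<4$, our proof shows that the radius $B(n\mu/B^2)^{1/p}$ is rate-optimal. For $p\ge4$ the filter needs no clipping. Appendix~\ref{app:guide} lists the steps.

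\paragraph{Limitations.}
The filter needs the location of the gap and the moment parameters, although it needs neither $k$ nor $\tau$. The vote is not a linear classifier in general; for $\kappa<2$ a single linear probe attains $\cR_n$ in expectation (Appendix~\ref{app:vote}). The lower bound concerns procedures without labels. We do not determine the risk below the admissible sample size.

\section{Exactly Solvable Examples}\label{sec:ex}

Two models show that the plug-in probe cannot replace the filter in Theorem~\ref{thm:main}. Both have $k=1$ and bounded features in $\R^{m+1}$. The basis is $e_0,\dots,e_m$ and the anchor is $b=(e_0+\sqrt3e_1)/2$. Write $\wh u$ for the top empirical eigenvector.

\begin{proposition}\label{prop:sep}
The following hold for all large $m$, for either sign of the plug-in probe $\pm\sign(\wh u^\top x)$.
\begin{enumerate}
\item[(a)] \textbf{Beyond the threshold.} Let $h=\sqrt{2/m}\,e_0+\chi$. With probability $1/2$ each, $\chi$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$ or on $\{m^{-1/2}\sum_{j\ge1}\pm e_j\}$. Let $N=\lfloor(\log m)/270\rfloor$ and $n=Nm$. With probability at least $1-e^{-\sqrt m}$, we have $\Delta\ge31(\lambda_1-\lambda_2)$ and the plug-in risk is at least $1/16$. The vote has expected risk $O(N^{-\kappa/(\kappa+2)})$, which tends to zero.
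\item[(b)] \textbf{A polynomial separation.} Let $\kappa>2$, $m=n^3$ and $h=\xi e_0+\chi/2$, with $\chi$ uniform on $\{\pm e_1,\dots,\pm e_m\}$. Independently, $\xi=1/(4n)$ with probability $(2n)^{-\kappa}$, and $\xi=1/2$ otherwise. The expected plug-in risk is at least $c_\kappa n^{-\kappa-2}$, while that of the vote is $O(n^{-2\kappa})$.
\end{enumerate}
\end{proposition}

In (a), the filter benefits from knowing where the gap lies, whereas the plug-in probe knows the rank. In (b), $\sin\Theta(\wh u,e_0)$ is of order $n^{-1/2}$. A bound by the $\kappa$-th power of the angle therefore gives only $n^{-\kappa/2}$, against the minimax rate $n^{-2\kappa}$.

\section{Discussion and Future Directions}

\paragraph{What the operator error measures.}
A small ratio $\Delta/g$ certifies the whole eigenspace. Proposition~\ref{prop:sep}(a) shows that a given probe can be recovered when no such certificate is available.

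\paragraph{Open directions.}
We do not know whether a linear classifier can always attain $\cR_n$ when $\kappa\ge2$. The cost of adapting to an unknown gap location is also open, as is the rate when labels accompany the features.

\section{Conclusion}

Under a gap, a margin condition and a moment bound of any order above two, the best achievable probe risk is given by \eqref{eq:rate}. It is governed by the error in single directions, and a vote of polynomial filters attains it without estimating the eigenspace.

\begin{thebibliography}{99}\small
\bibitem{AB} G. Alain and Y. Bengio. Understanding intermediate layers using linear classifier probes. arXiv:1610.01644.
\bibitem{Huang} W. H.-C. Huang. Spectral identifiability for interpretable probe geometry. arXiv:2511.16288.
\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
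\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 2007.
\bibitem{LK} S. H. Lee and R. Kondor. Deep minds and shallow probes. arXiv:2605.11448.
\bibitem{BW} X. Bing and M. Wegkamp. Optimal discriminant analysis in high-dimensional latent factor models. arXiv:2210.12862.
\bibitem{AFW} E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. arXiv:2006.14062.
\bibitem{Minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{AZ} P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
\bibitem{OR} R. I. Oliveira and Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.
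\bibitem{Jain} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. arXiv:1602.06929.
\bibitem{XL} H. Xu and H. Li. Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374.
\bibitem{GKTY} A. Gu, S. Kumar, K. Tian and C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508.
\bibitem{DLH} T. H. Dinh, C. T. Le and M. T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
\bibitem{KL} V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. arXiv:1408.4643.
\bibitem{KLN} V. Koltchinskii, M. L\"offler and R. Nickl. Efficient estimation of linear functionals of principal components. arXiv:1708.07642.
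\bibitem{LCPC} G. Li, C. Cai, H. V. Poor and Y. Chen. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.
\bibitem{KPS} S. Kumar, S. Pandey and P. Sarkar. Beyond sin-squared error: linear-time entrywise uncertainty quantification for streaming PCA. arXiv:2506.12655.
\bibitem{FMMS} R. Frostig, C. Musco, C. Musco and A. Sidford. Principal component projection without principal component analysis. arXiv:1602.06872.
\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.
\bibitem{Adams} R. P. Adams et al. Estimating the spectral density of large implicit matrices. arXiv:1802.03451.
\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng and J. A. Tropp. Concentration for random product formulas. \emph{PRX Quantum} 2, 2021.
\bibitem{BM} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
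\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Li} R.-C. Li. Relative perturbation theory: II. Eigenspace and singular subspace variations. \emph{SIAM J. Matrix Anal. Appl.} 20, 1998.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.
\end{thebibliography}

\appendix
\section{Formal Statements and Proofs}\label{app:proofs}

Replacing $(h,\lambda,\mu,\tau)$ by $(h/B,\lambda/B^2,\mu/B^2,\tau/B)$ reduces every statement to $B=1$. Write $A=hh^\top$ and $A_j=h_jh_j^\top$. For the analysis, extend the sample to an infinite i.i.d.\ sequence.

\subsection{The Bernstein filter}

After rescaling to $B=1$, define vector-valued polynomials in $z$ by
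\begin{equation}\label{eq:rec}
v_0(z)=b,\qquad v_t(z)=\big(I-(1-z)A_t\big)v_{t-1}(z).
\end{equation}
Put $m=\lfloor ng/12\rfloor$ and $a_t=\lceil t(\lambda+g/3)\rceil$. For a polynomial $y(z)=\sum_ly_lz^l$, let
\[
\Psi_t[y]=\frac1{m^2}\sum_{i,j=0}^{m-1}\ \sum_{l\le a_t+i+j}y_l .
\]
Let $\avg_t$ denote the average over the integers $t\in[n/2,n]$, of which there are at least $n/2$. The filter is
\begin{equation}\label{eq:filter}
\wh w=b-\avg_t\Psi_t[v_t].
\end{equation}

\begin{proposition}\label{prop:filter}
Assume \textup{(S)} and \textup{(V$_4$)}, and let $K=ng^2/(B^2\mu)\ge12$. Put $\varepsilon^2=B^2\lambda/(ng^2)+e^{-K/144}$. Then, for every unit $x\in\R^d$,
\[
\E\big(x^\top(\wh w-w)\big)^2\le C\varepsilon^2,\qquad
\E\|\wh w-w\|_\Gamma^2\le C\mu\varepsilon^2,\qquad
\E\|\wh w-w\|^2\le C/K .
\]
\end{proposition}

\begin{proof}
With $B=1$ we have $\Gamma\preceq I$, and (V$_4$) gives
\begin{equation}\label{eq:v4}
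\E\|(A-\Gamma)v\|^2\le\E\|Av\|^2\le\|v\|_\Gamma^2\qquad(v\in\mathbb C^d).
\end{equation}
Since $n\mu\ge ng\ge K\ge12$, we have $m\ge ng/24$. For $t\ge n/2$ we also have $a_t+2m-2\le t(\mu-g/3)$. Throughout, $\zeta=1-z$ and $|z|^2=\rho^2=1-\alpha$, where $\alpha\in(0,1)$ is chosen in each step.

\medskip\noindent\textbf{Step 1: contour bound.}
The coefficient of $z^a$ in $y(z)/(1-z)$ is $\sum_{l\le a}y_l$. By Cauchy's formula, $\Psi_t[y]$ is the mean over the circle $|z|=\rho$ of $c_t(z)y(z)/\zeta$, where
\[
c_t(z)=z^{-a_t}\Big(\frac1m\sum_{j=0}^{m-1}z^{-j}\Big)^2 .
\]
By Parseval's identity, the mean of $|c_t|$ is $\rho^{-a_t}m^{-2}\sum_{j<m}\rho^{-2j}\le\rho^{-t(\mu-g/3)}/m$. Let $\nu$ be the probability measure on the circle with density proportional to $|c_t|$. It does not depend on $t$. For every seminorm $|\cdot|_\circ$ on $\mathbb C^d$, Jensen's inequality gives
\begin{equation}\label{eq:contour}
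|\Psi_t[y]|_\circ^2\le\frac{(1-\alpha)^{-t(\mu-g/3)}}{m^2}\int\frac{|y(z)|_\circ^2}{|\zeta|^2}\,\nu(dz).
\end{equation}
For $\alpha=1/(n\mu)$ and $t\le n$, the prefactor is at most $4/m^2\le C/(ng)^2$.

\medskip\noindent\textbf{Step 2: energy inequality and decomposition.}
We have $2\operatorname{Re}\zeta-|\zeta|^2=\alpha$. So for fixed $v$, \eqref{eq:v4} gives
\[
\E\|(I-\zeta A)v\|^2\le\|v\|^2-2\operatorname{Re}\zeta\,\|v\|_\Gamma^2+|\zeta|^2\|v\|_\Gamma^2=\|v\|^2-\alpha\|v\|_\Gamma^2 .
\]
Conditioning and summing over $t$,
\begin{equation}\label{eq:energy}
\E\|v_t(z)\|^2\le1,\qquad\sum_{t\ge0}\E\|v_t(z)\|_\Gamma^2\le1/\alpha .
\end{equation}
Split $v_t$ into four polynomials:
\begin{align*}
v_t^{(1)}&=(I-\zeta\Gamma)^tQb,& v_t^{(2)}&=Qv_t-v_t^{(1)},\\
v_t^{(3)}&=(I-\zeta PA_tP)\cdots(I-\zeta PA_1P)Pb,& v_t^{(4)}&=Pv_t-v_t^{(3)}.
\end{align*}
Then $w-\wh w=r_1+r_2+r_3+r_4$, where $r_1=\avg_t\Psi_t[v_t^{(1)}]-Qb$ and $r_i=\avg_t\Psi_t[v_t^{(i)}]$ for $i\ge2$. The first two lie in the range of $Q$ and the last two in the range of $P$. Hence
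\begin{equation}\label{eq:ranges}
\|r_i\|_\Gamma^2\le\lambda\|r_i\|^2\quad(i=1,2),\qquad
\|r_i\|^2\le\|r_i\|_\Gamma^2/\mu\quad(i=3,4).
\end{equation}

\medskip\noindent\textbf{Step 3: bias on the discarded space.}
For an eigenvalue $s\le\lambda$, the polynomial $(1-\zeta s)^t=(1-s+sz)^t$ is the generating function of $\mathrm{Bin}(t,s)$. By the scalar Bernstein inequality,
\[
0\le1-\Psi_t[(1-\zeta s)^t]\le\Pr\{\mathrm{Bin}(t,s)>a_t\}\le e^{-tg^2/(18\mu)}.
\]
Therefore $\|r_1\|\le e^{-K/36}$.

\medskip\noindent\textbf{Step 4: fluctuation on the discarded space.}
Take $\alpha=1/(n\mu)$. Unrolling \eqref{eq:rec} gives a sum of martingale differences,
\[
v_t^{(2)}=-\zeta\sum_{j=1}^t(I-\zeta\Gamma)^{t-j}Q(A_j-\Gamma)v_{j-1}.
\]
Here $\|I-\zeta\Gamma\|\le1$, because $|1-s+sz|\le1$ for $s\in[0,1]$. By \eqref{eq:v4} and \eqref{eq:energy}, $\E\|v_t^{(2)}\|^2\le|\zeta|^2n\mu$.

Next put $x_j=Q(I-\zeta\Gamma)^{t-j}x$, so that $\|x_j\|_\Gamma^2\le\lambda$. Since $A_j$ is independent of $v_{j-1}$,
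\[
\E|x^\top v_t^{(2)}|^2\le|\zeta|^2\sum_{j=1}^t\E\|(A_j-\Gamma)x_j\|^2\;\E\|v_{j-1}\|^2\le|\zeta|^2n\lambda .
\]
Now \eqref{eq:contour} and convexity give $\E\|r_2\|^2\le C/K$ and $\E(x^\top r_2)^2\le C\lambda/(ng^2)$.

\medskip\noindent\textbf{Step 5: decay on the retained space.}
Take $\alpha=g/(6\mu)$, so that $n\mu\alpha^2=K/36$. Let $E_t=\E\|v_t^{(3)}\|^2$ and $F_t=\E\|v_t^{(3)}\|_\Gamma^2\ge\mu E_t$. The computation of Step 2 applies to $PAP$ on the range of $P$. With $\beta=\alpha\mu(1-\alpha/2)$, it gives
\[
E_{t+1}\le E_t-\alpha F_t\le e^{-\beta}E_t-\tfrac12\alpha^2F_t .
\]
Multiplying by $e^{\beta(t+1)}$ and summing yields $\sum_te^{\beta t}F_t\le2/\alpha^2$. Moreover,
\[
(\mu-g/3)\log\frac1{1-\alpha}\le\alpha\mu\,\frac{1-2\alpha}{1-\alpha}\le\alpha\mu(1-\alpha)=\beta-\tfrac12\mu\alpha^2 .
\]
Consequently, at every point of the circle,
\[
\avg_t\,(1-\alpha)^{-t(\mu-g/3)}F_t\le\frac4{n\alpha^2}\,e^{-n\mu\alpha^2/4}=\frac{144\mu}{K}\,e^{-K/144}.
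\]
Also $|\zeta|\ge1-\rho\ge\alpha/2$, so $m|\zeta|\ge K/288$. By \eqref{eq:contour}, $\E\|r_3\|_\Gamma^2\le C\mu e^{-K/144}$.

\medskip\noindent\textbf{Step 6: leakage into the retained space.}
Take $\alpha=1/(n\mu)$ and write $y_t=v_t^{(4)}$. Then $y_0=0$ and
\[
y_{t+1}=y_t-\zeta PA_{t+1}(y_t+Qv_t).
\]
The vectors $y_t$ and $Qv_t$ are $\Gamma$-orthogonal. So \eqref{eq:v4} gives
\[
\E\|y_{t+1}\|^2\le\E\|y_t\|^2-\alpha\E\|y_t\|_\Gamma^2+|\zeta|^2\E\|Qv_t\|_\Gamma^2 .
\]
The last term is at most $|\zeta|^2\lambda$ by \eqref{eq:energy}. Summing over $0\le t\le n$ gives $\avg_t\E\|y_t\|_\Gamma^2\le4|\zeta|^2n\lambda\mu$. By \eqref{eq:contour}, $\E\|r_4\|_\Gamma^2\le C\mu\lambda/(ng^2)$.

The three claims follow from Steps 3--6 and \eqref{eq:ranges}, since $\lambda/K\le\mu\varepsilon^2$ and $\varepsilon^2\le C/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, part 1}\label{app:clip}

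Let $B=1$, $\eta=\eta_n$ and $\sigma=\sigma_n$. Admissibility gives $\eta\le1/20$.

\medskip\noindent\textbf{Step 1: clipping.}
If $p\ge4$, let $\wt h=h$. If $p<4$, let $\wt h=h\min\{1,T/\|h\|\}$ with $T=(n\mu)^{1/p}$. Put $\wt\Gamma=\E\wt h\wt h^\top$ and $\wt B^2=2n\mu\eta^2$. We claim that
\begin{equation}\label{eq:clip}
0\preceq D:=\Gamma-\wt\Gamma\preceq\eta\Gamma,\qquad \Gamma\preceq2\wt\Gamma,\qquad
\E\|\wt h\|^2\wt h\wt h^\top\preceq\wt B^2\wt\Gamma .
\end{equation}
For $p\ge4$ this follows from (V$_4$), as $D=0$ and $\wt B^2=2$. For $p<4$, (V$_p$) gives
\[
D\preceq\E[hh^\top\mathbf 1\{\|h\|>T\}]\preceq T^{2-p}\Gamma=\eta\Gamma,
\]
and hence $\Gamma\preceq2\wt\Gamma$. The last claim follows from $\|\wt h\|^2\le T^{4-p}\|h\|^{p-2}$ and $T^{4-p}=n\mu\eta^2$.

\medskip\noindent\textbf{Step 2: the case $\eta\mu>g/10$.}
Here $g<\mu/2$, so $\lambda>\mu/2$ and $\sigma\ge1/15$. Run \eqref{eq:rec} on the vectors $\wt h_j/\wt B$ at the real point $z=(1-2\eta^2)^{1/2}$, and set
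\begin{equation}\label{eq:fallback}
\wh w=b-\bar v,\qquad\bar v=\frac1n\sum_{t<n}v_t(z).
\end{equation}
Inequality \eqref{eq:energy} needs no gap. It gives $\E\|\bar v\|^2\le1$ and $\E\|\bar v\|_{\wt\Gamma}^2\le\wt B^2/(2n\eta^2)=\mu$. Since $\wh w-w=Qb-\bar v$, we get $\tr V\le4$ and $\tr(\Gamma V)\le6\mu$. This proves part 1 in this case.

\medskip\noindent\textbf{Step 3: stochastic error when $\eta\mu\le g/10$.}
Put $K_\star=(g/(\eta\mu))^2\ge100$, so that $\sigma^2=\lambda/(\mu K_\star)$. By \eqref{eq:clip}, $\wt\Gamma$ satisfies (S) with edges $\lambda$ and $\wt\mu=\mu-g/2$. Let $\wt P$ and $\wt Q$ be its projectors. Define $\wh w$ as the filter \eqref{eq:filter} for the clipped sample, with parameters $(\lambda,\wt\mu,\wt B)$.

Proposition~\ref{prop:filter} bounds $\wh w-\wt Pb$, with $K\ge K_\star/8\ge12$ and $\varepsilon^2\le8\sigma^2+e^{-cK_\star}$. We have $e^{-cK_\star}\le Ce^{-cK_\star/2}/K_\star$, which is at most $C\sigma^2$ if $\lambda\ge\mu/2$. If $\lambda<\mu/2$, then $K_\star\ge\eta^{-2}/4\ge(C_0/4)\log(\mu/\lambda)$, and the same bound holds for large $C_0$. Since $\Gamma\preceq2\wt\Gamma$, all three bounds of part 1 hold for $\wh w-\wt Pb$.

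\medskip\noindent\textbf{Step 4: clipping bias.}
Let $\Gamma_U^{-1}$ be the inverse of $\Gamma$ on the range of $P$, extended by zero, and let $Y=\Gamma^{1/2}P\wt Q$. Multiplying the identity $\Gamma P\wt Q-P\wt Q\wt\Gamma=PD\wt Q$ by $\Gamma_U^{-1/2}$ gives
\[
Y=\Gamma_U^{-1}Y\wt Q\wt\Gamma+\Gamma_U^{-1/2}D\wt Q .
\]
By \eqref{eq:clip}, $D\preceq2\eta\Gamma$ and $D\preceq2\eta\wt\Gamma$. So the last term has norm at most $\|D^{1/2}\Gamma_U^{-1/2}\|\,\|D^{1/2}\wt Q\|\le2\eta\sqrt\lambda$. Hence $\|Y\|\le(\lambda/\mu)\|Y\|+2\eta\sqrt\lambda$, which gives $\|Y\|\le2\sqrt\mu\,\sigma$ and $\|P\wt Q\|\le2\sigma$. Exchanging the roles of $\Gamma$ and $\wt\Gamma$ gives $\|\wt PQ\|\le4\sigma$. Since $\wt P-P=Q\wt P-P\wt Q$,
\[
\|\wt Pb-w\|\le6\sigma,\qquad\|\wt Pb-w\|_\Gamma\le6\sqrt\mu\,\sigma .
\]
Together with Step 3, this proves part 1.\qed

\subsection{Proof of Theorem~\ref{thm:main}, part 2}\label{app:vote}

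Let $V$ be the matrix of part 1 for one block. Put $\sigma=\sigma_{n'}$ and $s(x)=(x^\top Vx)^{1/2}$. Then $\E s(h)^2\le C\mu\sigma^2$. For finite $p$, (V$_p$) gives
\[
\E s(h)^p\le\|V\|^{(p-2)/2}\,\E\big[\|h\|^{p-2}h^\top Vh\big]\le C^{p/2}\mu\sigma^p .
\]
For $p=\infty$ we have $s(h)\le C\sigma$ almost surely. For $u\ge1$, $t>0$ and finite $q\in\{2,p\}$, (M) and Markov's inequality give
\[
\Pr\{|w^\top h|\le u\,s(h)\}\le u^\kappa\big[(t/\tau)^\kappa+t^{-q}\E s(h)^q\big].
\]
Choose $t$ to balance the two terms. When $p=\infty$, also apply (M) directly at level $Cu\sigma$. The best of these bounds and the trivial one is at most $C_\kappa u^\kappa\cR_{n'}$. Therefore $Z(x)=\min\{1,s(x)/|w^\top x|\}$ satisfies, for every $a>\kappa$,
\begin{equation}\label{eq:Z}
\E Z(h)^a=\int_0^1ay^{a-1}\Pr\{Z(h)\ge y\}\,dy\le C_\kappa\frac a{a-\kappa}\,\cR_{n'} .
\end{equation}

By (M), $w^\top h\ne0$ almost surely. Fix $x$ with $w^\top x\ne0$. By Chebyshev's inequality, one block misclassifies $x$ with probability at most $Z(x)^2$. Let $j=\lceil\kappa\ell\rceil$. The vote errs only if at least $j$ of the $2j-1$ independent blocks err, and this has probability at most $\min\{1,2Z(x)\}^{2j}$. Minkowski's integral inequality and \eqref{eq:Z} now give
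\[
\|\cL(\wh f)\|_{L^\ell}\le\E\min\{1,2Z(h)\}^{2j/\ell}\le4^\kappa\E Z(h)^{2\kappa}\le C_\kappa\cR_{n'} .
\]
Markov's inequality gives the probability bound. For $\ell=1$ we have $\sigma_{n'}\le\sqrt{2L}\,\sigma_n$, so $\cR_{n'}\le C_\kappa\cR_n$. If $\kappa<2$, then \eqref{eq:Z} with $a=2$ shows that one block already gives the bound in expectation.\qed

\subsection{Proof of Theorem~\ref{thm:main}, part 3}

Let $B=1$ and $N=n\mu\ge1$, and drop the subscript $n$. By rotation and padding with zeros, we may choose the anchor and take $d=k+1$. Steps 1--3 treat $k\ge2$.

\medskip\noindent\textbf{Step 1: two laws.}
Put $c_1=(1-2^{2-p})/4\le1/4$ and
\[
(T,\pi_1,\epsilon)=
\begin{cases}
(1,\ c_1\mu,\ N^{-1/2}/2),&p\ge4,\\
(N^{1/p},\ c_1/n,\ 1/2),&p<4.
\end{cases}
\]
In both cases $n\pi_1\epsilon^2=c_1/4$ and $\pi_1T^2\epsilon=c_1\mu\eta/2$. Put $r=\tau\cR^{1/\kappa}/\sigma$ and $\pi_2=c_2\cR$, where $c_2\le c_1$ is fixed in Step 2. By \eqref{eq:rate},
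\begin{equation}\label{eq:budget}
\pi_1T^q\le c_1\mu,\qquad\pi_2r^q\le c_1\mu\qquad\text{for finite }q\in\{2,p\},
\end{equation}
and $r\le1$ if $p=\infty$. For $\omega=\pm1$, draw $(\xi_0,\xi_1,\xi_2)$ as follows. Each $\pm$ is an independent fair sign, and $\varsigma$ is an independent sign with mean $\omega\epsilon$.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & Probability & $(\xi_0,\xi_1,\xi_2)$\\
\midrule
informative & $\pi_1$ & $(T/10)(\pm3,\,1,\,\varsigma)$\\
boundary & $\pi_2$ & $(0,\,r/10,\,0)$\\
bulk & $1-\pi_1-\pi_2\ge1/2$ & $(\pm3/10,\,s_1,\,\pm s_2)$\\
\bottomrule
\end{tabular}
\end{center}
Choose $s_1,s_2>0$ so that $\E\xi_1^2=\E\xi_2^2=\mu$. They do not depend on $\omega$, and \eqref{eq:budget} gives $\mu/2\le s_i^2\le2\mu$. We have $\E\xi_1\xi_2=\omega\gamma\mu$ with $\gamma=c_1\eta/200$.

Append $k-2$ independent coordinates $\pm\sqrt\mu$ to obtain $\Xi=(\xi_0,\dots,\xi_k)$. Let $h=S\Xi$, where the diagonal matrix $S$ multiplies coordinate 2 by $\sqrt{\lambda/\mu}$ and fixes the others. The anchor is $b=(e_0+e_2)/\sqrt2$.

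\medskip\noindent\textbf{Step 2: the assumptions hold.}
The matrix $\Gamma$ is diagonal with entries at least $\mu$, except for the block
\[
\begin{pmatrix}\mu&\omega\gamma\sqrt{\lambda\mu}\\ \omega\gamma\sqrt{\lambda\mu}&\lambda\end{pmatrix}
\]
in coordinates 1 and 2. This block has one eigenvalue at least $\mu$ and one at most $\lambda$, so (S) holds. Its top eigenvector is $u_\omega=\cos\theta\,e_1+\omega\sin\theta\,e_2$, where $0<\theta<\pi/4$ and $\tan2\theta=2\gamma\sqrt{\lambda\mu}/g$. In particular $\sin2\theta\ge c_p\sigma$.

On the three types, $\|h\|\le\|\Xi\|$ is at most $T/2$, $\max\{1,r\}/2$ and $1/2$ respectively. This proves (V$_p$) when $p=\infty$. For finite $p$, \eqref{eq:budget} gives
\begin{equation}\label{eq:tailpart}
\E\big[\|h\|^{p-2}\|\Xi\|^2\mathbf 1\{\|h\|>1/2\}\big]\le2c_1\mu .
\end{equation}
Since $\E\Xi\Xi^\top\succeq\mu I/2$, it follows that
\[
\E\|h\|^{p-2}\Xi\Xi^\top\preceq(2^{2-p}+4c_1)\,\E\Xi\Xi^\top=\E\Xi\Xi^\top .
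\]
Conjugating by $S$ gives (V$_p$).

Finally, $w=(e_0+\omega\sin\theta\,u_\omega)/\sqrt2$. On informative and bulk points,
\[
|w^\top h|\ge\big(|\xi_0|-\|(\xi_1,\xi_2)\|\big)/\sqrt2>1/10\ge\tau .
\]
On boundary points, $w^\top h=\omega r\sin2\theta/(20\sqrt2)$. Its modulus is at least $c_3\tau\cR^{1/\kappa}$ for some $c_3=c_3(p)>0$. Thus (M) holds with $c_2=\min\{c_1,c_3^\kappa\}$.

\medskip\noindent\textbf{Step 3: testing.}
Only the law of $\varsigma$ depends on $\omega$. So the Kullback--Leibler divergence between the two sample laws is at most
\[
n\pi_1\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3n\pi_1\epsilon^2\le\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Boundary points have the same distribution under both laws and receive opposite labels. Hence the two risks satisfy $\cL_+(f)+\cL_-(f)\ge\pi_2$ for every $f$. Integrating against the minimum of the two sample laws gives $\max_\omega\E_\omega\cL_\omega(\wh f)\ge\pi_2/4$.

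\medskip\noindent\textbf{Step 4: the case $k=1$.}
Keep only coordinates 1 and 2, take $b=e_1$, and define $r$ and $\pi_2$ with $\cR'$ in place of $\cR$. Then $\pi_2r^q\le c_1\lambda$ in \eqref{eq:budget}. Move the boundary point to $h=re_2/10$, that is, to $(\xi_1,\xi_2)=(0,\sqrt{\mu/\lambda}\,r/10)$. The bounds on $s_i$ and inequality \eqref{eq:tailpart} remain valid, and $\|h\|\le1$ if $p=\infty$. So (S) and (V$_p$) hold as before.

Now $w=\cos\theta\,u_\omega$, and $\sigma<1$ gives $\tan2\theta\le1/400$. Informative and bulk points have $|\xi_2|\le2\xi_1$, so $w^\top h\ge\xi_1/2>\sqrt\mu/4\ge\tau$ there. The boundary point has score $\omega r\sin2\theta/20$. Thus (M) holds.

Bulk points have the same distribution and label under both laws, so $\cL_+(f)+\cL_-(-f)\ge1/2\ge\pi_2$ for every $f$. Step 3 therefore applies to the loss $\min\{\cL(f),\cL(-f)\}$ as well.\qed

\subsection{Proof of Theorem~\ref{thm:plug}}

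We use two published inequalities. First, let $S_i$ be independent centered symmetric matrices with $\|S_i\|\le M$ and $\sum_i\E S_i^2\preceq W$. By \cite[Theorem~7.3.1]{Tropp}, for $t\ge\|W\|^{1/2}+M/3$,
\begin{equation}\label{eq:tropp}
\Pr\Big\{\Big\|\sum_iS_i\Big\|\ge t\Big\}\le8\,\frac{\tr W}{\|W\|}\exp\Big(\frac{-t^2/2}{\|W\|+Mt/3}\Big).
\end{equation}
Second, let $Y_i$ be i.i.d.\ in a Hilbert space with $\|Y_i\|\le M$. By \cite[Theorem~4.1]{Pinelis}, for $q\ge2$,
\begin{equation}\label{eq:pinelis}
\Big\|\frac1n\sum_i(Y_i-\E Y_i)\Big\|_{L^q}\le C\Big(\sqrt{q\,\E\|Y_1\|^2/n}+qM/n\Big).
\end{equation}
Let $B=1$, $H=\wh\Gamma-\Gamma$ and $q=2\ell\max\{1,\kappa\}$. The sample-size condition gives $q\le ng^2/\mu\le n\mu$.

\medskip\noindent\textbf{Step 1: spectral separation.}
Let $J=(\Gamma+\mu I)^{-1/2}$ and $\mathcal G=\{\|JHJ\|\le g/(8\mu)\}$. Apply \eqref{eq:tropp} with $S_i=J(A_i-\Gamma)J/n$, $M=1/(n\mu)$ and $W=J\Gamma J/(n\mu)$. Since $M/2\le\|W\|\le M$,
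\[
\Pr(\mathcal G^c)\le16\,(\tr\Gamma/\mu)\,e^{-cng^2/\mu}\le\delta/2 .
\]
On $\mathcal G$ we have $\pm H\preceq\frac g{8\mu}(\Gamma+\mu I)$. Hence $\wh\lambda_k\ge\mu-g/4$ and $\wh\lambda_{k+1}\le\lambda+g/4$.

\medskip\noindent\textbf{Step 2: resolvent expansion.}
For $z=(\lambda+\mu)/2+it$, put $G=(\Gamma-z)^{-1}$, $\wh G=(\wh\Gamma-z)^{-1}$ and $\varrho=(g^2/4+t^2)^{1/2}$. Then $\|G\|\le1/\varrho$, and $\|\wh G\|\le2/\varrho$ on $\mathcal G$. Each eigenvalue $s$ satisfies $s\le\mu+|s-z|$, so $\|\Gamma^{1/2}G\|^2\le\mu/\varrho^2+1/\varrho$. On $\mathcal G$,
\[
\wh P-P=\frac1{2\pi}\int_\R(\wh G-G)\,dt,\qquad
\wh G-G=-\wh GHG=-GHG+GH\wh GHG .
\]
Fix $x$ with $\|x\|\le1$. Inequality \eqref{eq:pinelis} with $Y_i=A_iGx$, together with $q\le n\mu$, gives
\[
\|HGx\|_{L^{2q}}\le C\sqrt{q/n}\,\big(\sqrt\mu/\varrho+\varrho^{-1/2}\big).
\]
Since $\int\varrho^{-a}dt=C_ag^{1-a}$ for $a>1$, Minkowski's and H\"older's inequalities yield
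\begin{equation}\label{eq:second}
\|\mathbf 1_{\mathcal G}(\wh P-P)x\|_{L^{2q}}\le C\sqrt{\frac{q\mu}{ng^2}},\qquad
\Big\|\mathbf 1_{\mathcal G}\int x^\top GH\wh GHGb\,dt\Big\|_{L^q}\le C\frac{q\mu}{ng^2}.
\end{equation}

In the linear term the $P$--$P$ and $Q$--$Q$ blocks integrate to zero, because $\int(s-it)^{-1}(s'-it)^{-1}dt=0$ when $ss'>0$. What remains is an average of $n$ centered copies of
\[
Y=-\frac1{2\pi}\int x^\top(QGAGP+PGAGQ)\,b\,dt .
\]
Each summand of the integrand is a product of two linear forms in $h$, both bounded by $1/\varrho$. The form containing $Q$ has $L^2$ norm at most $\sqrt\lambda/\varrho$. So $|Y|\le2/g$ and $\|Y\|_{L^2}\le2\sqrt\lambda/g$. Note also that $q\mu/(ng^2)=q\lambda/(ng^2)+q/(ng)$ and $q\lambda/(ng^2)\le1$. Thus \eqref{eq:pinelis} and \eqref{eq:second} give
\begin{equation}\label{eq:point}
\|\mathbf 1_{\mathcal G}\,x^\top(\wh Pb-w)\|_{L^q}\le\varepsilon_q:=\frac Cg\Big(\sqrt{\frac{q\lambda}n}+\frac qn\Big).
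\end{equation}

\medskip\noindent\textbf{Step 3: alignment.}
Suppose $b=Ua$. After a common rotation of both bases, their columns satisfy $u_i^\top\wh u_j=\delta_{ij}\cos\theta_j$ with $\theta_j\in[0,\pi/2]$. The vectors $Q\wh u_j$ are then orthogonal with norms $\sin\theta_j$, and so are the vectors $\wh Qu_j$. Since $1-\cos\theta_j\le\sin^2\theta_j$, the Cauchy--Schwarz inequality gives
\[
|x^\top(\wh Ua-\wh Pb)|=\Big|\sum_ja_j(1-\cos\theta_j)\,x^\top\wh u_j\Big|
\le\|\wh Qb\|\,\|Q\wh Px\|\le\|(\wh P-P)b\|\,\|(\wh P-P)x\|.
\]
By \eqref{eq:second}, the bound \eqref{eq:point} also holds with $\wh Ua$ in place of $\wh Pb$, after enlarging $C$.

\medskip\noindent\textbf{Step 4: margin.}
For fixed $x$ in the unit ball, the probability that $\mathcal G$ holds and $x$ is misclassified is at most $\min\{1,\varepsilon_q/|w^\top x|\}^q$. By Minkowski's integral inequality and (M),
\[
\|\mathbf 1_{\mathcal G}\cL(\wh f_{\rm pl})\|_{L^\ell}\le\E\min\{1,\varepsilon_q/|w^\top h|\}^{2\kappa}\le2(\varepsilon_q/\tau)^\kappa .
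\]
Markov's inequality at probability $e^{-\ell}=\delta/2$, together with Step 1, completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:sep}}

In both models $\Gamma$ is diagonal, $w=e_0/2$, and $f_\star(h)=1$ almost surely.

\medskip\noindent\textbf{(a)}
The assumptions hold for every $\kappa$ with $B^2=2$, $\mu=2/m$, $\lambda=g=1/m$ and $\tau=\sqrt\mu/2$. Then $\eta_n^{-2}=N$ and $\mu\sigma_n^2/\tau^2\le8/N$. Theorem~\ref{thm:main} gives the bound for the vote.

Let $n_j\sim\mathrm{Bin}(n,1/(2m))$ count the samples with $\chi=\pm e_j$. Using $\binom ns\ge(n/s)^s$,
\[
\Pr\{n_j=32N\}\ge64^{-32N}e^{-N}\ge e^{-135N}\ge m^{-1/2}.
\]
Multinomial counts are negatively associated \cite{JP}, so
\[
\Pr\{\max_jn_j<32N\}\le\prod_j\Pr\{n_j<32N\}\le e^{-\sqrt m}.
\]
Outside this event, $e_j^\top\wh\Gamma e_j\ge32/m$ for some $j\ge1$. Thus $\Delta\ge31/m$ and $\wh\lambda_1\ge32/m$. Put $u_0=e_0^\top\wh u$. Since $\wh\lambda_1u_0^2\le e_0^\top\wh\Gamma e_0=2/m$, we get $u_0^2\le1/16$.

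On a test point of the second kind, $\sqrt m\,\wh u^\top h=\sqrt2\,u_0+W$, where $W$ is a Rademacher sum with $\E W^2\ge15/16$ and $\E W^4\le3(\E W^2)^2$. The Paley--Zygmund inequality gives $\Pr\{W^2>1/8\}\ge(13/15)^2/3\ge1/4$. By symmetry of $W$, the score takes each sign with conditional probability at least $1/8$. So both signs of the probe have risk at least $1/16$.

\medskip\noindent\textbf{(b)}
The assumptions hold with $B=1$, $\mu=1/8$, $\lambda=1/(4m)$ and $\tau=1/4$. Then $\sigma_n\asymp n^{-2}$, and the block size is admissible for large $n$. So the vote has expected risk $O(n^{-2\kappa})$.

With probability tending to one, all samples have $\xi=1/2$ and the vectors $\chi_i$ are orthogonal. The Gram matrix of the sample is then $(I+\mathbf 1\mathbf 1^\top)/4$, so $\wh u$ is proportional to $e_0+n^{-1}\sum_i\chi_i$. This vector misclassifies the $n$ points $e_0/(4n)-\chi_i/2$, whose total mass is $(2n)^{-\kappa}n/(2m)=2^{-\kappa-1}n^{-\kappa-2}$. Its negative misclassifies every point with $\xi=1/2$.\qed

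\section{Practical Guide}\label{app:guide}

The inputs are the features, the anchor, $(\lambda,\mu,B,p,\kappa)$ and the confidence parameter $\ell$.
\begin{enumerate}
\item \textbf{Split.} Form $L=2\lceil\kappa\ell\rceil-1$ blocks of size $n'=\lfloor n/L\rfloor$, and put $\eta=\eta_{n'}$.
\item \textbf{Clip and scale.} If $p<4$, clip each feature at radius $B(n'\mu/B^2)^{1/p}$. Divide all features by $\wt B=\eta\sqrt{2n'\mu}$.
\item \textbf{Filter.} If $\eta\mu>g/10$, compute \eqref{eq:fallback} on each block. Otherwise compute \eqref{eq:filter} with gap edges $\lambda/\wt B^2$ and $(\mu-g/2)/\wt B^2$. The coefficients of $v_t(z)=\sum_lv_{t,l}z^l$ obey
\[
v_{t,l}=v_{t-1,l}+h_th_t^\top(v_{t-1,l-1}-v_{t-1,l}),\qquad v_{t,-1}=0.
\]
Only indices $l\le\eta^{-2}/2$ are needed, so the memory and the work per sample are $O(d\eta^{-2})$.
\item \textbf{Vote.} Classify $x$ by the majority of the $L$ values $\sign(\wh w^\top x)$.
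\end{enumerate}

\end{document}
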